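# Bayesian Level-Set Estimation of Two Piecewise Constant Coefficients in the Plane: Well-Posedness for Small Noise and Many Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study the Bayesian level-set method for recovering the diffusion and absorption coefficients of a planar elliptic equation. Abhishek, Strauss and Khan proved that the posterior is locally Lipschitz in the data. Their constant deteriorates exponentially as the noise level $\sigma$ decreases and the number $L$ of boundary elements grows. We obtain estimates that remain useful in these limits, for a smooth domain, evenly distributed elements, a well-conditioned complete set of flux patterns and white Gaussian noise. They hold on a set of data of prior predictive probability $1-\varepsilon$. For Matérn level-set priors of smoothness greater than one, the Hellinger Lipschitz constant in the noise-weighted norm is polylogarithmic in $1/\sigma$ and independent of $L$. For every Matérn smoothness, the posterior satisfies a logarithmic Wasserstein estimate, up to a resolution term that vanishes as $L\to\infty$, with a constant independent of both $\sigma$ and $L$. On average over the prior, it also contracts to the true pair of coefficients at a logarithmic rate. The Wasserstein modulus and the rate in $\sigma$ are optimal up to the power of the logarithm.

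**AMS classification:** 35R30, 62F15, 62G20.

## 1. Introduction

This article concerns the stability of the Bayesian solution of a two-coefficient inverse problem from diffuse optical tomography (DOT). We ask what remains of its well-posedness when the experiment becomes accurate. We first describe the problem and the known theorem, and then our results.

### 1.1. The two-coefficient identification problem

The photon density in a body $\Omega\subset\mathbb R^2$ satisfies
$$-\nabla\cdot(a\nabla v)+bv=0\quad\text{in }\Omega. \tag{1.1}$$
The diffusion $a$ and the absorption $b$ are piecewise constant on unknown regions. One applies $J$ flux patterns through $L$ boundary elements and records the Robin data on these elements. The task is to estimate $\theta=(a,b)$ from the readings $y=G(\theta)+\eta$, where $\eta\sim N(0,\Gamma)$.

### 1.2. The Bayesian approach

A level-set prior $\mu^0$ generates $a$ and $b$ by thresholding two Gaussian fields. The solution of the inverse problem is the posterior $\mu^y$. Write $|z|_\Gamma=|\Gamma^{-1/2}z|$, and let $d_H$ be the Hellinger distance. Abhishek, Strauss and Khan proved the following.

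**Theorem 1.1** ([1, Main Theorem]). *The level-set posterior exists, and $d_H(\mu^y,\mu^{y'})\le C(\rho)|y-y'|_\Gamma$ whenever $|y|_\Gamma,|y'|_\Gamma<\rho$.*

Their proof gives a constant that is exponential in $\rho^2+\sup|G|_\Gamma^2$. For $\Gamma=\sigma^2I$ the second term grows like $\sigma^{-2}$. Also, $\rho^2$ must be at least of order $LJ$ for the ball to contain typical data.

Under the assumptions of Section 2, Theorem 5.2 replaces this ball by a set of data of prior predictive probability at least $1-\varepsilon$. For all $y,y'$ in that set,
$$d_H(\mu^y,\mu^{y'})\le C\varepsilon^{-1/2}\Big(\log\frac e\sigma\Big)^{11/2}|y-y'|_\Gamma, \tag{1.2}$$
$$W(\mu^y,\mu^{y'})\le C\varepsilon^{-1}\Big[\log\Big(e+\frac1{|y-y'|+1/L}\Big)\Big]^{-\alpha}. \tag{1.3}$$
Here $W$ is the Wasserstein distance for the $L^1$ metric on both coefficients, and $C,\alpha>0$ do not depend on $\sigma$, $L$ or $J$. The norm in (1.3) is not weighted by the noise.

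Estimate (1.2) holds for non-degenerate Lipschitz level-set fields, including the Matérn fields used in [1]. Estimate (1.3) needs only a fractional Sobolev moment of the prior, so it allows fractal interfaces and unknown coefficient values. Under the same moment condition, the posterior contracts to the truth on average over the prior. After conditioning a Matérn level-set prior on a regularity bound, we obtain estimates at every sufficiently regular truth with the prescribed values (Theorem 5.3).

The two estimates have opposite sources. Estimate (1.2) holds because the problem is severely ill-posed, so that few values of $G$ can be distinguished at accuracy $\sigma$. Estimate (1.3) holds because the problem is nevertheless conditionally stable (Theorem 3.4). Neither requires the coefficients to be known near the boundary.

### 1.3. Related research

Theorem 1.1 belongs to the theory of Stuart [26], which was developed for level-set priors in [21] and for impedance tomography in [13]. General local stability estimates appear in [11, 16, 25], with constants involving the reciprocal of the normalizing factor. Dolera and Mainini [12] give conditions for global continuity estimates. The global bound in Theorem 5.2(a) is of this elementary kind, and only its uniformity in $L$ uses the equation.

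Smooth pairs $(a,b)$ are not determined by boundary data [4]. Harrach [19] proved uniqueness for piecewise constant $a$ and piecewise analytic $b$ on regular partitions. For a single planar conductivity, Astala and Päivärinta [5] proved uniqueness in $L^\infty$. Clop, Faraco and Ruiz [10] proved logarithmic stability under a fractional Sobolev bound; see also [14]. Their theorem is the main external input here. Stability of the conductivity problem on sets of high probability is studied in [28].

Posterior contraction is known for smooth conductivities [2] and for piecewise constant conductivities on a known partition [9]. The closest result for unknown inclusions is that of Afkham, Knudsen, Rasmussen and Tarvainen [3]. They treat a fixed truth, using a smoothed level-set map and a prior rescaled with the noise. Inverse stability is a hypothesis there, which they verify for photoacoustic interior data. We keep the discontinuous level-set map and a fixed prior, and we prove the required stability for boundary data.

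Several of our tools are borrowed. The comparison of electrode and continuum data follows Hyvönen [20]; see also [15]. Removing the zeroth-order term by means of a positive solution is classical. The iterated Caccioppoli argument is due to Bebendorf and Hackbusch [7]. The use of entropy to prove instability is due to Mandache [23]; see also [22]. Weighted union bounds are standard in model selection [6], and the two-weight form of our inequalities is modeled on Hajłasz [18].

### 1.4. Organization

Section 2 fixes the model, and Section 3 contains the estimates for the differential equation. Section 4 treats the prior. The main theorem is proved in Section 5, and its sharpness is examined in Section 6. Section 7 concludes.

## 2. Mathematical formulation

Let $\Omega\subset\mathbb R^2$ be bounded and simply connected, with smooth boundary. Fix $\kappa\in(0,1)$, $m\in\mathbb N$ and $s\in(0,1/2]$. Let $\Theta$ be the set of measurable pairs $\theta=(a,b)$ such that $\kappa\le a,b\le\kappa^{-1}$ and $a$ takes at most $m$ values. These values may depend on $\theta$. Extending functions on $\Omega$ by zero, put
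$$d(\theta,\theta')=\|a-a'\|_{L^1}+\|b-b'\|_{L^1},$$
$$[f]=\iint_{\mathbb R^2\times\mathbb R^2}\frac{|f(x)-f(x')|}{|x-x'|^{2+s}}\,dx\,dx',\qquad[\theta]=1+[a]+[b].$$
Note that $[1_\Omega]<\infty$.

The boundary is partitioned into arcs $I_1,\dots,I_L$, and the $l$-th boundary element is an arc $O_l\subset I_l$. For a flux pattern $F\in\mathbb R^L$, the model of [1] consists of (1.1) together with
$$v+2a\partial_\nu v=U_l\ \text{ on }O_l,\qquad a\partial_\nu v=0\ \text{ off }\bigcup_lO_l,\qquad-\int_{O_l}a\partial_\nu v=F_l.$$
Set $Q_\theta(v,w)=\int_\Omega(a\nabla v\cdot\nabla w+bvw)$. The weak form is
$$Q_\theta(v,w)+\frac12\sum_l\int_{O_l}(v-U_l)(w-V_l)=-F\cdot V\quad\text{for all }(w,V)\in H^1(\Omega)\times\mathbb R^L. \tag{2.1}$$
The $J$ patterns form the columns of $\mathbf F\in\mathbb R^{L\times J}$. The corresponding vectors $U$ form the columns of $G(\theta)$. The Euclidean norm on $\mathbb R^{L\times J}$ is $|\cdot|$.

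**Standing assumptions.** The design and the noise satisfy
$$\frac\kappa L\le|O_l|\le|I_l|\le\frac1{\kappa L},\qquad\kappa I\le L^2\mathbf F\mathbf F^T\le\kappa^{-1}I,\qquad\Gamma=\sigma^2I,\quad0<\sigma\le1. \tag{2.2}$$
For example, one may apply a unit average flux density to each of $L$ equally spaced elements in turn, with the elements covering a fixed fraction of the boundary.

Constants $C,c>0$, including those implicit in $\lesssim$, may change from line to line. They depend only on $\Omega,\kappa,m,s$ and the prior, and never on $\sigma$ or the design.

Put $\omega_\alpha(t)=(\log(e+1/t))^{-\alpha}$. For $\alpha\le1/2$, $\lambda\ge1$ and fixed $c\in(0,1]$,
$$\omega_\alpha(\lambda t)\le\lambda^{1/2}\omega_\alpha(t),\qquad\omega_\alpha(t^c)\lesssim\omega_\alpha(t),\qquad\min(t,1)^c\lesssim\omega_\alpha(t). \tag{2.3}$$

## 3. Preliminary results

We use two published results.

**Higher integrability** (Meyers [24], Gröger [17]). For all $p\in(2,4)$ sufficiently close to $2$, the following hold uniformly in $\theta\in\Theta$. The solution of $Q_\theta(v,\cdot)=f$ satisfies $\|v\|_{W^{1,p}}\lesssim\|f\|_{(W^{1,p'})^*}$. The solution of (1.1) with the same trace as $g$ satisfies $\|v\|_{W^{1,p}}\lesssim\|g\|_{W^{1,p}}$. For solutions of $\nabla\cdot(\gamma\nabla v)=0$, the $H^1$ norm controls interior $W^{1,p}$ norms, with $p>2$ depending on the ellipticity of $\gamma$.

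**Planar stability** (Clop, Faraco and Ruiz [10, Theorem 1.1]). Let $B$ be a disc and $K\ge1$. There are $C,\alpha_0>0$, depending on $B,K,s$, such that $K^{-1}\le\gamma_i\le K$ and $\|\gamma_i\|_{H^{s/2}(B)}\le K$ imply
$$\|\gamma_1-\gamma_2\|_{L^2(B)}\le C\omega_{\alpha_0}\big(\|\Lambda_{\gamma_1}-\Lambda_{\gamma_2}\|_{H^{1/2}(\partial B)\to H^{-1/2}(\partial B)}\big). \tag{3.1}$$
Here $\Lambda_\gamma$ is the Dirichlet-to-Neumann map of $\nabla\cdot\gamma\nabla$. We may assume $\alpha_0\le1/2$.

### 3.1. The forward map

Let $\bar v_l$ be the mean of $v$ over $O_l$, and define
$$Tv=L^{-1/2}(\bar v_l)_{l\le L},\qquad A_\theta(v,w)=Q_\theta(v,w)+\frac12\sum_l\int_{O_l}(v-\bar v_l)(w-\bar w_l).$$
By (2.2), $|Tv|\lesssim\|v\|_{L^2(\partial\Omega)}$. The forms $Q_\theta$ and $A_\theta$ are uniformly bounded and coercive on $H^1(\Omega)$, and we identify them with operators. Put $R(\theta)=TA_\theta^{-1}T^*$, a symmetric $L\times L$ matrix.

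Taking $w=0$ in (2.1) gives $U_l=\bar v_l-2F_l/|O_l|$. Taking $V_l=\bar w_l$ gives $A_\theta v=-\sqrt L\,T^*F$. Hence
$$G(\theta)-G(\theta')=-L\big(R(\theta)-R(\theta')\big)\mathbf F. \tag{3.2}$$
For $x\in\mathbb R^L$, the function $v_x^\theta=A_\theta^{-1}T^*x$ solves (1.1), and $\|v_x^\theta\|_{H^1}\lesssim|x|$. The resolvent identity reads
$$\big\langle(R(\theta')-R(\theta))x,x'\big\rangle=(Q_\theta-Q_{\theta'})(v_x^\theta,v_{x'}^{\theta'}). \tag{3.3}$$

**Lemma 3.1.** *With $\|\cdot\|$ denoting the operator norm,*
$$|G(\theta)-G(\theta')|\lesssim\|R(\theta)-R(\theta')\|^{1/2}\lesssim d(\theta,\theta')^c.$$
*In particular, $G(\Theta)$ has diameter at most $C$.*

*Proof.* The map $T$ factors through the embedding $H^{1/2}(\partial\Omega)\subset L^2(\partial\Omega)$, whose singular values are $O(k^{-1/2})$. Therefore $X=T(A_\theta^{-1}-A_{\theta'}^{-1})T^*$ has singular values $O(1/k)$, and
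$$\|X\|_{HS}^2\le\sum_k\min(\|X\|,C/k)^2\lesssim\|X\|.$$
Together with (3.2), this proves the first inequality.

The functional $Q_\theta(v_x^\theta,\cdot)$ is given by the boundary density
$$\sum_l\Big(\frac{x_l}{\sqrt L\,|O_l|}-\frac12\big(v_x^\theta-\overline{(v_x^\theta)}_l\big)\Big)1_{O_l},$$
whose $L^2(\partial\Omega)$ norm is $O(|x|)$. As $p<4$, the trace maps $W^{1,p'}(\Omega)$ into $L^2(\partial\Omega)$. Thus $\|v_x^\theta\|_{W^{1,p}}\lesssim|x|$. Hölder's inequality in (3.3) now gives $\|X\|\lesssim d(\theta,\theta')^{1-2/p}$. ∎

For a square $D$, let $2D$ denote its concentric double.

**Lemma 3.2.** *Let $\bar\theta\in\Theta$, $t\in(0,1]$ and $n\ge1$. Let $D_1,\dots,D_n$ be squares with $2D_i\subset\Omega$. Then*
$$\{G(\theta):\theta\in\Theta,\ \theta=\bar\theta\text{ outside }D_1\cup\dots\cup D_n\}$$
*can be covered by at most $\exp(Cn^2\log^7(en/t))$ sets of diameter at most $t$.*

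*Proof.* Fix $k\ge1$, and let $D$ be one of the squares, with side $r$. Take concentric squares $D=D^0\subset\dots\subset D^k=2D$ with equal gaps. Cut each $D^j$ into $(qk)^2$ congruent cells. Suppose that a solution $v$ of (1.1) has mean zero on every cell. The Caccioppoli and Poincaré inequalities give
$$\|v\|_{H^1(D^{j-1})}\lesssim\frac kr\|v\|_{L^2(D^j)}\lesssim\frac1q\|v\|_{H^1(D^j)}.$$
For a large fixed integer $q$, it follows that $\|v\|_{H^1(D)}\le2^{-k}\|v\|_{H^1(\Omega)}$.

Impose these conditions on $v_x^{\bar\theta}$ for all $n$ squares. They define a subspace of $\mathbb R^L$ of codimension $O(nk^3)$, which does not depend on $\theta$. Let $P$ be the orthogonal projection onto its complement, and let $X=R(\theta)-R(\bar\theta)$. By (3.3), $\|X(I-P)\|\lesssim n2^{-k}$. Since $X$ is symmetric, also $\|X-PXP\|\lesssim n2^{-k}$.

Choose $k\lesssim\log(en/t)$ so that $\|X-PXP\|\le ct^2$. The matrices $PXP$ lie in a ball of radius $C$ in a normed space of dimension $O(n^2k^6)$. This ball is covered by $(C/t^2)^{Cn^2k^6}$ balls of radius $ct^2$. For small $c$, Lemma 3.1 turns this cover into the required one. ∎

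### 3.2. Conditional stability

The Euclidean norm of the noise grows with $L$, so we introduce a weaker seminorm. Define $E:L^2(\partial\Omega)\to\mathbb R^L$ by $(Eg)_l=\sqrt L\int_{I_l}g$. Then $\|E\|\lesssim1$. Let $(e_j)_{j\ge1}$ be the real orthonormal trigonometric basis in arc length, ordered by frequency. For $z\in\mathbb R^{L\times J}$ put
$$\|z\|_*=\sum_{j,k\ge1}(jk)^{-2}\big|\langle z(L\mathbf F)^+Ee_j,Ee_k\rangle\big|.$$
Here $(L\mathbf F)^+$ is the Moore–Penrose right inverse, which has norm at most $\kappa^{-1/2}$. Each bracket is a linear functional of $z$ of norm $O(1)$. Consequently
$$\|z\|_*\lesssim|z|,\qquad\mathbb E\|\eta\|_*\lesssim\sigma. \tag{3.4}$$

For the rest of this section, fix $\theta_1,\theta_2\in\Theta$ and put
$$t=\|G(\theta_1)-G(\theta_2)\|_*+1/L\lesssim1.$$
Let $\Lambda_i$ be the Dirichlet-to-Neumann map of (1.1) for $\theta_i$.

**Lemma 3.3.** *For $f_1,f_2\in W^{1,p}(\Omega)$, identified on the left with their traces,*
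$$|\langle(\Lambda_1-\Lambda_2)f_1,f_2\rangle|\lesssim t^c\|f_1\|_{W^{1,p}}\|f_2\|_{W^{1,p}}.$$

*Proof.* We have $E^*Tv=\sum_l\bar v_l1_{I_l}$. By Jensen's inequality,
$$\|v-E^*Tv\|^2_{L^2(\partial\Omega)}\le\sum_l\frac{|I_l|^2}{|O_l|}\iint_{I_l\times O_l}\frac{|v(x)-v(x')|^2}{|x-x'|^2}\lesssim L^{-1}\|v\|^2_{H^1(\Omega)}.$$
This also gives $\|A_\theta-Q_\theta\|\lesssim L^{-1}$. Hence $N_i=\Lambda_i^{-1}=\operatorname{tr}Q_{\theta_i}^{-1}\operatorname{tr}^*$ satisfies
$$\|N_i-E^*R(\theta_i)E\|_{L^2\to L^2}\lesssim L^{-1/2}.$$
Let $P_n$ project onto the span of $e_1,\dots,e_n$. By (3.2) and the definition of $t$,
$$\|P_n(N_1-N_2)P_n\|_{L^2\to L^2}\lesssim n^5t^{1/2}.$$

Normalize $\|f_i\|_{W^{1,p}}=1$ and put $g_i=\Lambda_if_i$. By higher integrability, $g_i$ is a bounded functional on $W^{1/p,p'}(\partial\Omega)$, the trace space of $W^{1,p'}(\Omega)$. Fix $r\in(1/p,1/2)$. Since $H^r(\partial\Omega)$ embeds in that space, $\|g_i\|_{H^{-r}}\lesssim1$. Therefore
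$$\|P_ng_i\|_{L^2}\lesssim n^r,\qquad\|(I-P_n)g_i\|_{H^{-1/2}}\lesssim n^{r-1/2}.$$
The maps $N_i:H^{-1/2}\to H^{1/2}$ are symmetric and uniformly bounded, so
$$|\langle(\Lambda_1-\Lambda_2)f_1,f_2\rangle|=|\langle(N_2-N_1)g_1,g_2\rangle|\lesssim n^6t^{1/2}+n^{r-1/2}.$$
Take $n=\lceil t^{-1/14}\rceil$. ∎

Let $\psi_r$ be a standard even mollifier supported in the disc of radius $r$. Since $\psi_r(x)\lesssim r^s|x|^{-2-s}$,
$$\|f-\psi_r*f\|_{L^1}\lesssim r^s[f]. \tag{3.5}$$

**Theorem 3.4.** *There is $\alpha\in(0,1/2]$, depending only on $\Omega,\kappa,m,s$, such that for every design satisfying (2.2) and all $\theta_1,\theta_2\in\Theta$,*
$$d(\theta_1,\theta_2)\lesssim([\theta_1]+[\theta_2])^{1/2}\,\omega_\alpha\big(\|G(\theta_1)-G(\theta_2)\|_*+1/L\big).$$

*Proof.* Assume that $M=[\theta_1]+[\theta_2]$ is finite.

*Step 1: reduction to a conductivity equation.* Let $w_i$ solve (1.1) for $\theta_i$ with boundary value $1$. It is uniformly bounded in $W^{1,p}$, and hence in $C^{1-2/p}(\bar\Omega)$. The maximum principle gives $0\le w_i\le1$. Hölder continuity gives $w_i\ge1/2$ in a fixed neighbourhood of the boundary. Harnack's inequality then gives $w_i\ge c$ throughout $\Omega$.

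Put $\gamma_i=a_iw_i^2$ in $\Omega$ and $\gamma_i=1$ outside. These conductivities are uniformly elliptic. Decrease $p$, if necessary, so that interior higher integrability applies to them. Fix a disc $B\supset\bar\Omega$ centred at the origin.

Let $v_i$ solve $\nabla\cdot(\gamma_i\nabla v_i)=0$ in $B$, with $\|\nabla v_i\|_{L^2(B)}\le1$. After subtracting a constant, $\|v_i\|_{W^{1,p}(\Omega)}\lesssim1$. The space $W^{1,p}(\Omega)$ is an algebra, and for $\chi$ in this space the product rule gives
$$Q_{\theta_i}(w_iv_i,w_i\chi)=\int_\Omega\gamma_i\nabla v_i\cdot\nabla\chi+Q_{\theta_i}(w_i,w_iv_i\chi).$$
The right side vanishes when $\chi$ has zero trace. Thus $w_iv_i$ solves (1.1). Now take $\chi=v_2$ for $i=1$ and $\chi=v_1$ for $i=2$, and subtract:
$$\int_B(\gamma_1-\gamma_2)\nabla v_1\cdot\nabla v_2=\langle(\Lambda_1-\Lambda_2)v_1,v_2\rangle-\langle(\Lambda_1-\Lambda_2)1,v_1v_2\rangle.$$
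By Lemma 3.3,
$$\Big|\int_B(\gamma_1-\gamma_2)\nabla v_1\cdot\nabla v_2\Big|\lesssim t^c. \tag{3.6}$$

*Step 2: stability of the conductivity.* Extend $w_i$ by $1$. Then $w_i-1$ is bounded in $W^{1,1}(\mathbb R^2)$ and $\gamma_i-1=a_iw_i^2-1_\Omega$. It follows that $[\gamma_i-1]\lesssim M$.

Consider the shrunken conductivities $\tilde\gamma_i(x)=\gamma_i(Mx)$. Their squared $H^{s/2}$ seminorms are at most $CM^{s-2}[\gamma_i-1]\lesssim1$. If $\tilde v_i$ is a solution for $\tilde\gamma_i$ in $B$, then $\tilde v_i(\cdot/M)$ is a solution for $\gamma_i$ in $B$, with no larger Dirichlet integral. Writing $\tilde f_i$ for the trace of $\tilde v_i$, we have
$$\langle(\Lambda_{\tilde\gamma_1}-\Lambda_{\tilde\gamma_2})\tilde f_1,\tilde f_2\rangle=\int_{B/M}(\tilde\gamma_1-\tilde\gamma_2)\nabla\tilde v_1\cdot\nabla\tilde v_2.$$
A change of variables and (3.6) show that $\|\Lambda_{\tilde\gamma_1}-\Lambda_{\tilde\gamma_2}\|\lesssim t^c$. We apply (3.1), with constants independent of $M$, and scale back:
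$$\delta:=\|\gamma_1-\gamma_2\|_{L^1}\lesssim M\omega_{\alpha_0}(t). \tag{3.7}$$
Also $\delta\lesssim1$.

*Step 3: the diffusion.* The function $\phi=(w_2/w_1)^2$ equals $1$ on $\partial\Omega$. It is uniformly Hölder continuous with exponent $\lambda=1-2/p$, and
$$\|a_1/a_2-\phi\|_{L^1(\Omega)}\lesssim\delta.$$
Let $\tau=\max_{\bar\Omega}|\phi-1|$. Since $\bar\Omega$ is connected, the range of $\phi$ contains an interval of length $\tau$. The ratio $a_1/a_2$ takes at most $m^2$ values. Hence some value $\phi(x_0)$ is at distance at least $\tau/(4m^2)$ from all of them.

It follows that $|a_1/a_2-\phi|\ge\tau/(8m^2)$ on the part of $\Omega$ within distance $c\tau^{1/\lambda}$ of $x_0$. Thus $\tau^{1+2/\lambda}\lesssim\delta$, and
$$\|w_1-w_2\|_\infty+\|a_1-a_2\|_{L^1}\lesssim\delta^c. \tag{3.8}$$

*Step 4: the absorption.* Test both equations with $w=w_1-w_2\in H_0^1(\Omega)$. By (3.8) and the $W^{1,p}$ bounds,
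$$\int a_1|\nabla w|^2=-\int(a_1-a_2)\nabla w_2\cdot\nabla w-\int(b_1w_1-b_2w_2)w\lesssim\delta^c.$$
For $\chi\in C_c^\infty(\Omega)$, testing with $\chi/w_i$ gives
$$\int b_i\chi=-\int\frac{a_i\nabla w_i}{w_i}\cdot\nabla\chi+\int\frac{a_i|\nabla w_i|^2}{w_i^2}\chi.$$
By the preceding bounds and Hölder's inequality, both fractions change by $O(\delta^c)$ in $L^1$ between $i=1$ and $i=2$. Therefore
$$\Big|\int(b_1-b_2)\chi\Big|\lesssim\delta^c\|\chi\|_{C^1}.$$
Let $f=\operatorname{sign}(b_1-b_2)$ at points of $\Omega$ farther than $2r$ from $\partial\Omega$, and let $f=0$ elsewhere. Take $\chi=\psi_r*f$. By (3.5),
$$\|b_1-b_2\|_{L^1}\lesssim\delta^c/r+Mr^s\qquad(0<r\le1).$$
Optimizing in $r$ and using (3.7) and (3.8), we obtain $d(\theta_1,\theta_2)\lesssim M\delta^c\lesssim M^2\omega_{\alpha_0}(t)^c$. Since $d$ is bounded on $\Theta$, we have $d\lesssim d^{1/4}$, and the theorem follows. ∎

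From now on, $\omega=\omega_\alpha$ with this $\alpha$.

## 4. The level-set prior

Let $H_1,H_2:\mathbb R\to[\kappa,\kappa^{-1}]$ be right-continuous step functions with at most $m$ steps each. We assume that different steps of the same function have different values, called its *levels*. Let $\mathcal C$ be the finite set of all thresholds. Given Gaussian random elements $u_1,u_2$ of $C(\bar\Omega)$, the level-set prior $\mu^0$ is the law of
$$\theta=H(u)=(H_1\circ u_1,H_2\circ u_2)\in\Theta.$$
We use two conditions, each required for $i=1,2$ and $x,x'\in\bar\Omega$.

- **(P1)** $\operatorname{Var}u_i(x)\gtrsim1$ and $\mathbb E|u_i(x)-u_i(x')|^2\lesssim|x-x'|^{4s}$.
- **(P2)** In addition to (P1), $u_i$ is almost surely Lipschitz and $\det\operatorname{Cov}(u_i(x),u_i(x'))\gtrsim|x-x'|^2$.

We call $\mu^0$ a *Matérn level-set prior* if the $u_i$ are independent centred Matérn fields, of smoothness $\nu_i>0$. In this case we fix $s<\frac12\min(\nu_1,\nu_2,1)$. Then (P1) holds and the paths are $s$-Hölder continuous. Condition (P2) holds if $\nu_1,\nu_2>1$. The computations in [1] use $\nu_1=4$ and $\nu_2=5$.

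The Cameron–Martin space of a Matérn field consists of restrictions of functions in $H^{\nu_i+1}(\mathbb R^2)$ [27]. Hence $u$ has full support in $C(\bar\Omega)^2$, and $\|h\|_{CM}\lesssim\|h\|_{C^{k_0}}$ for some integer $k_0$. The Cameron–Martin formula [8] and the Cauchy–Schwarz inequality give, for Borel sets $\mathcal A$,
$$\mathbb P(u+h\in\mathcal A)^2\le e^{\|h\|_{CM}^2}\,\mathbb P(u\in\mathcal A). \tag{4.1}$$

**Lemma 4.1.** *Under (P1), $\int[\theta]\,d\mu^0<\infty$.*

*Proof.* Let $r>0$. If $\theta(x)\ne\theta(x')$, then for some $i$ either $\operatorname{dist}(u_i(x),\mathcal C)\le r$ or $|u_i(x)-u_i(x')|>r$. This has probability at most $Cr+C|x-x'|^{4s}r^{-2}$. Take $r=|x-x'|^{4s/3}$ and integrate against $|x-x'|^{-2-s}$ over $\Omega\times\Omega$. The remaining part of $[\theta]$ is at most $1+C[1_\Omega]$. ∎

The next lemma shows that $G(\theta)$ has a short description at accuracy $\sigma$, even though the interfaces may reach the boundary. Put $\ell=\log(e/\sigma)$.

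**Lemma 4.2.** *Under (P2), there are countably many points $q_j\in\mathbb R^{L\times J}$ and numbers $\lambda_j\ge0$, with $\sum_je^{-\lambda_j}\le1$, such that*
$$\lambda(\theta):=\min\{\lambda_j:|G(\theta)-q_j|\le\sigma\}\quad\text{satisfies}\quad\int\lambda(\theta)\,d\mu^0\lesssim\ell^{11}.$$

*Proof.* Take a Whitney decomposition of $\Omega$ into dyadic squares $D$, with sides $r_D$ and centres $x_D$. Thus $2D\subset\Omega$, and $r_D$ is comparable to $\operatorname{dist}(D,\partial\Omega)$. Smoothness of the boundary has two consequences.

- A disc of radius $t\ge r$ contains $O(t/r)$ centres of squares of side $r$.
- With finitely many exceptions, each $D$ can be assigned a *parent* $D^+$. This is a larger Whitney square with $|x_D-x_{D^+}|\le C_0r_D$, where $C_0\ge1$. It is found by moving along the inward normal.

Discard the squares of side less than $\tau=(\sigma/C)^C$. Their total area is $O(\tau)$. For large $C$, Lemma 3.1 shows that changing $\theta$ on these squares changes $G(\theta)$ by at most $\sigma/2$. There remain $O(1/\tau)$ squares, with $O(\ell)$ different sides.

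Let $\zeta$ be the larger of the Lipschitz constants of $u_1$ and $u_2$. Call a remaining square *active* if it has no parent, or if
$$\operatorname{dist}(u_i(x_D),\mathcal C)\le C_0\zeta r_D\quad\text{for some }i.$$
Let $n$ be the number of active squares, so that $1\le n\lesssim1/\tau$. On an inactive square $D$, the pair $\theta$ is constant and equals $\theta(x_{D^+})$.

*Construction of the points.* Define $\bar\theta=\theta(x_D)$ on each remaining square, and give $\bar\theta$ fixed levels elsewhere. By induction from large to small squares, $\bar\theta$ is determined by the list of active squares and the values at their centres. For a given $n$ there are at most $(C/\tau)^n$ such lists.

After modification on the discarded squares, $\theta$ differs from $\bar\theta$ only on the active ones. Apply Lemma 3.2 with $t=\sigma/2$ to each list. We obtain at most $\exp(Cn^2\ell^7)$ points such that, whenever there are $n$ active squares, $G(\theta)$ is within $\sigma$ of one of them. Give each of these points the weight $\lambda_j=Cn^2\ell^7+n$. Then $\sum_je^{-\lambda_j}\le\sum_{n\ge1}e^{-n}\le1$. It remains to show that $\mathbb En^2\lesssim\ell^4$.

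*The number of active squares.* By Fernique's theorem [8], there is $\zeta_0=C\sqrt\ell$ with $\mathbb P(\zeta>\zeta_0)\le\tau^2$. This event contributes $O(1)$ to $\mathbb En^2$. On its complement, $n$ is at most a constant plus the sum of the $O(\ell)$ counts
$$n_{i,c_*,r}=\#\{D:r_D=r,\ |u_i(x_D)-c_*|\le C_0\zeta_0r\},\qquad c_*\in\mathcal C,\quad r\ge\tau.$$
By (P2), the density of $u_i(x)$ is bounded, and that of $(u_i(x),u_i(x'))$ is $O(|x-x'|^{-1})$. Summing over squares of side $r$ and using the first geometric fact, we get
$$\mathbb En_{i,c_*,r}^2\lesssim\sum_D\zeta_0r+\sum_{D\ne D'}\frac{\zeta_0^2r^2}{|x_D-x_{D'}|}\lesssim\zeta_0+\zeta_0^2\ell\lesssim\ell^2.$$
Minkowski's inequality gives $\mathbb En^2\lesssim\ell^4$. ∎

For statements about a fixed truth, we need a lower bound on prior mass.

**Lemma 4.3.** *Let $\mu^0$ be a Matérn level-set prior and let $M_0\ge1$. There are $M,C<\infty$, depending also on $M_0$, with the following property. If $\theta^\dagger$ takes its values among the levels and $[\theta^\dagger]\le M_0$, then*
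$$\mu^0\big([\theta]\le M,\ d(\theta,\theta^\dagger)\le t\big)\ge\exp(-Ct^{-C})\qquad(0<t\le1).$$

*Proof.* For a small fixed $\delta>0$, choose in each step a point at distance at least $4\delta$ from the thresholds. This produces a finitely valued $f=(f_1,f_2)$ with $H(f)=\theta^\dagger$ and $[f_i]\lesssim M_0$. The seminorms $[u_i]$ are almost surely finite. Hence, for large $C_1$, the event
$$\mathcal U=\{\|u_i\|_\infty\le\delta,\ [u_i]\le C_1\text{ for }i=1,2\}$$
has probability $p_0>0$.

For $u\in\mathcal U$, $r\in(0,1]$ and a constant vector $z\in[-\delta,\delta]^2$, put $\theta_z=H(u+\psi_r*f+z)$. This pair differs from $\theta^\dagger$ only where $|\psi_r*f-f|\ge\delta$. By (3.5), $d(\theta_z,\theta^\dagger)\le Cr^s$.

The proportion of $z$ for which $\theta_z(x)\ne\theta_z(x')$ is at most a constant times the increment of $u+\psi_r*f$ between $x$ and $x'$. Since $[\psi_r*f_i]\le[f_i]$, the average of $[\theta_z]$ over $z$ is at most $M/2$, for an $M$ independent of $r$ and $\theta^\dagger$. By Markov's inequality and Fubini's theorem, some $z$ satisfies
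$$\mathbb P(u\in\mathcal U,\ [\theta_z]\le M)\ge p_0/2.$$
Apply (4.1) with $h=\psi_r*f+z$, for which $\|h\|_{CM}\lesssim r^{-k_0}$. Finally take $r=ct^{1/s}$. ∎

## 5. Likelihood and stability of the posterior

Let $\mu^0$ be a Borel probability measure on $\Theta$. The map $G$ is continuous and bounded. Thus, for every $y$, Bayes' formula defines the posterior
$$\frac{d\mu^y}{d\mu^0}(\theta)=\frac{e^{-\Phi(\theta;y)}}{Z(y)},\qquad\Phi(\theta;y)=\tfrac12|y-G(\theta)|_\Gamma^2,\qquad Z(y)=\int e^{-\Phi(\theta;y)}\,d\mu^0>0.$$
For densities $\pi,\pi'$ we use $d_H^2=\frac12\int(\sqrt\pi-\sqrt{\pi'})^2\,d\mu^0$. The likelihood depends on $u$ only through $\theta$, so this is also the distance between the posteriors of the level-set functions. The distance $W(\mu,\mu')$ is the infimum of the mean of $d(\theta,\theta')$ over couplings of $\mu$ and $\mu'$.

From now on, $\mathbb P$ and $\mathbb E$ refer to the model in which $\theta^\dagger\sim\mu^0$ and $y=G(\theta^\dagger)+\eta$, with independent noise. For measurable $f\ge0$,
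$$\mathbb E\int f(\theta,y)\,\mu^y(d\theta)=\mathbb Ef(\theta^\dagger,y). \tag{5.1}$$

The following inequality avoids any lower bound for $Z(y)$. It does not use (2.2).

**Lemma 5.1.** *For all $y,y'$,*
$$d_H(\mu^y,\mu^{y'})\le\frac12|y-y'|_\Gamma\Big(\iint|G(\theta)-G(\theta')|_\Gamma^2\,\mu^y(d\theta)\,\mu^{y'}(d\theta')\Big)^{1/2}.$$

*Proof.* Let $\pi,\pi'$ be the two posterior densities. Put $\Pi=\pi(\theta)\pi'(\theta')$ and $\Pi'=\pi'(\theta)\pi(\theta')$. The normalizing factors cancel in the ratio:
$$\log(\Pi/\Pi')=\langle y-y',G(\theta)-G(\theta')\rangle_\Gamma.$$
Integration against $\mu^0\otimes\mu^0$ gives
$$\iint(\sqrt\Pi-\sqrt{\Pi'})^2=2-2(1-d_H^2)^2\ge2d_H^2.$$
On the other hand, $(\sqrt\Pi-\sqrt{\Pi'})^2\le\frac14(\Pi+\Pi')\log^2(\Pi/\Pi')$. The two terms on the right have equal integrals, by exchanging $\theta$ and $\theta'$. The Cauchy–Schwarz inequality finishes the proof. ∎

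**Theorem 5.2 (Main Theorem).** *Assume (2.2). Let $\mu^0$ be any prior on $\Theta$ with $\int[\theta]\,d\mu^0<\infty$, for instance a level-set prior satisfying (P1). The following hold with $C$ independent of $\sigma$, $L$, $J$ and the design.*

*(a) For all $y,y'$,*
$$d_H(\mu^y,\mu^{y'})\le C\sigma^{-1}|y-y'|_\Gamma.$$

*(b) If $\mu^0$ is a level-set prior satisfying (P2), there is a finite function $K_H\ge0$ such that, for all $y,y'$,*
$$d_H(\mu^y,\mu^{y'})\le\big(K_H(y)+K_H(y')\big)|y-y'|_\Gamma,\qquad\text{and}\quad\mathbb EK_H(y)^2\le C\log^{11}(e/\sigma).$$

*(c) There is a finite function $K_W\ge0$ such that, for all $y,y'$,*
$$W(\mu^y,\mu^{y'})\le\big(K_W(y)+K_W(y')\big)\,\omega\big(|y-y'|+1/L\big),\qquad\text{and}\quad\mathbb EK_W(y)\le C.$$

*(d) The posterior contracts in the mean to both true coefficients:*
$$\mathbb E\int d(\theta,\theta^\dagger)\,\mu^y(d\theta)\le C\,\omega(\sigma+1/L).$$

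The functions $K_H$ and $K_W$ depend on $\sigma$ and the design. Markov's inequality turns (b) and (c) into (1.2) and (1.3).

*Proof.* Part (a) follows from Lemmas 3.1 and 5.1.

*(b)* Take $q_j,\lambda_j$ from Lemma 4.2. For $q_j\ne q_k$, let $e_{jk}=(q_j-q_k)/|q_j-q_k|$. Define
$$\Xi(\xi)=\sup_{j,k}\Big(|\langle e_{jk},\xi\rangle|-\sqrt{2(\lambda_j+\lambda_k)}\Big)_+\le|\xi|,$$
with $\Xi=0$ if there is no such pair. The Gaussian tail bound gives
$$\mathbb P\big(\Xi(\eta/\sigma)>r\big)\le2e^{-r^2/2}\sum_{j,k}e^{-\lambda_j-\lambda_k}\le2e^{-r^2/2}.$$
Put
$$K(y)^2=\int\Big(1+\lambda(\theta)+\Xi\Big(\frac{y-G(\theta)}\sigma\Big)^2\Big)\mu^y(d\theta).$$
This is finite because $d\mu^y/d\mu^0$ is bounded. By (5.1) and Lemma 4.2, $\mathbb EK(y)^2\lesssim\ell^{11}$.

Given $\theta,\theta'$, choose indices $j,k$ attaining $\lambda(\theta)$ and $\lambda(\theta')$. Write $\xi=(y-G(\theta))/\sigma$ and $\xi'=(y'-G(\theta'))/\sigma$. If $q_j\ne q_k$, then
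$$|q_j-q_k|\le2\sigma+\langle e_{jk},G(\theta)-G(\theta')\rangle=2\sigma+\langle e_{jk},y-y'-\sigma\xi+\sigma\xi'\rangle.$$
Whether or not $q_j=q_k$, it follows that
$$|G(\theta)-G(\theta')|_\Gamma\le4+|y-y'|_\Gamma+\Xi(\xi)+\Xi(\xi')+2\sqrt{2(\lambda(\theta)+\lambda(\theta'))}.$$
If $|y-y'|_\Gamma\le1$, Lemma 5.1 now gives the claim with $K_H=CK$. If $|y-y'|_\Gamma>1$, the claim follows from $d_H\le1\le K$.

*(c)* Put
$$X=\|y-G(\theta)\|_*/\sigma,\qquad X'=\|y'-G(\theta')\|_*/\sigma,\qquad\Delta=|y-y'|+\sigma+1/L.$$
By (3.4), $\|G(\theta)-G(\theta')\|_*+1/L\lesssim(1+X+X')\Delta$. Theorem 3.4 and (2.3) yield
$$d(\theta,\theta')\lesssim([\theta]+[\theta'])^{1/2}(1+X+X')^{1/2}\omega(\Delta)\lesssim\big([\theta]+X+[\theta']+X'\big)\omega(\Delta). \tag{5.2}$$
Let $g(y)=\int([\theta]+X)\,\mu^y(d\theta)$, so that $1\le g<\infty$. By (5.1) and (3.4), $\mathbb Eg(y)\lesssim1$. Integrating (5.2) against the product coupling gives
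$$W(\mu^y,\mu^{y'})\lesssim(g(y)+g(y'))\,\omega(\Delta).$$

It remains to remove $\sigma$ from $\Delta$. If $|y-y'|\ge\sigma^3$, then $\sigma\le|y-y'|^{1/3}$, and (2.3) gives $\omega(\Delta)\lesssim\omega(|y-y'|+1/L)$. Suppose instead that $|y-y'|<\sigma^3$. Since $d$ is bounded, $W$ is at most a constant times the total variation distance. By (a),
$$W(\mu^y,\mu^{y'})\lesssim d_H(\mu^y,\mu^{y'})\lesssim\frac{|y-y'|}{\sigma^2}\le|y-y'|^{1/3}\lesssim\omega(|y-y'|+1/L).$$
This proves (c) with $K_W=Cg$.

*(d)* Apply (5.2) with $y'=y$ and $\theta'=\theta^\dagger$. Integrate against $\mu^y(d\theta)$ and take expectations. ∎

**Remark 1.** Parts (c) and (d) do not require known levels. The proof of Lemma 4.1 applies unchanged when the levels are random in $[\kappa,\kappa^{-1}]$.

**Remark 2.** Small deterministic perturbations of typical data remain typical. If $\mathbb P(y\notin Y)\le\varepsilon$ and $|z|_\Gamma\le1$, then (4.1), applied to the noise and averaged over $\theta^\dagger$, gives $\mathbb P(y+z\notin Y)\le\sqrt{e\varepsilon}$.

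When the prior enforces a regularity bound, no averaging is needed near regular truths.

**Theorem 5.3.** *Assume (2.2). Take a Matérn level-set prior, let $M_0,M$ be as in Lemma 4.3, and condition the prior on $\{[\theta]\le M\}$. Let $\theta^\dagger$ be any pair with values among the levels and $[\theta^\dagger]\le M_0$. For all $y,y'$, with $\rho=|y-G(\theta^\dagger)|$, the resulting posteriors satisfy*
$$\int d(\theta,\theta^\dagger)\,\mu^y(d\theta)\le C\omega(\rho+\sigma+1/L),\qquad W(\mu^y,\mu^{y'})\le C\omega\big(|y-y'|+\rho+1/L\big).$$
*The constant depends on $M_0$, but not on $\theta^\dagger$, $\sigma$ or the design.*

*Proof.* By Lemmas 3.1 and 4.3, there is $q\ge1$ such that $\{|G(\theta)-G(\theta^\dagger)|\le t\}$ has prior mass at least $\exp(-Ct^{-q})$ for $t\le1$. The relative entropy of the posterior with respect to the prior is non-negative, which means that $\int\Phi\,d\mu^y\le-\log Z(y)$. Therefore
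$$\int|y-G(\theta)|^2\,\mu^y(d\theta)\le(\rho+t)^2+C\sigma^2t^{-q}.$$
Taking $t=\sigma^{1/q}$ gives $\int|G(\theta)-G(\theta^\dagger)|\,d\mu^y\le C(\rho+\sigma^c)$.

Put $\Delta=\rho+\sigma^c+1/L$. On $\{[\theta]\le M\}$, Theorem 3.4 and (2.3) give
$$d(\theta,\theta^\dagger)\le C\big(1+|G(\theta)-G(\theta^\dagger)|/\Delta\big)\omega(\Delta).$$
Integration and (2.3) prove the first estimate. Applying it to both $y$ and $y'$ bounds $W(\mu^y,\mu^{y'})$ by $C\omega(|y-y'|+\rho+\sigma+1/L)$. The term $\sigma$ is removed as in the proof of Theorem 5.2(c). ∎

## 6. Sharpness of the estimates

In this section, $\mu^0$ is an unconditioned Matérn level-set prior with at least two levels for each coefficient.

**Lemma 6.1.** *There are $\varepsilon_0,\beta,c_0>0$ with the following property. For every design satisfying (2.2) and every $t\in(0,1]$, each Borel set $\mathcal E\subset\Theta$ with $\mu^0(\mathcal E)\ge1-\varepsilon_0$ contains $\theta,\theta'$ such that*
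$$|G(\theta)-G(\theta')|\le t,\qquad d(\theta,\theta')\ge c_0\omega_\beta(t).$$

*Proof.* Fix a square $D'$ such that $D=2D'$ satisfies $2D\subset\Omega$. Fix a threshold $c_*$ of $H_1$. Let $\mathcal U$ be the event that $u_1<c_*-1$ on the left side of $D'$, $u_1>c_*+1$ on its right side, and $\|u_1\|_{C^s}\le C_1$. For large $C_1$, this event has probability $p_0>0$. Choose $\varepsilon_0$ with $\sqrt{e\varepsilon_0}<p_0/2$.

Take $n$ equally spaced horizontal segments joining these two sides. Choose smooth functions $\phi_1,\dots,\phi_n$ with disjoint supports in $D$, such that $\phi_i=1$ within distance $c/n$ of the $i$-th segment and $\|\phi_i\|_{C^{k_0}}\lesssim n^{k_0}$. For $S\subset\{1,\dots,n\}$ put
$$\theta_S=H\Big(u_1+\tau\sum_{i\in S}\phi_i,\ u_2\Big),\qquad\tau=cn^{-k_0}\le1.$$
For small $c$, all these shifts have Cameron–Martin norm at most $1$. By (4.1), $\mathbb P(\theta_S\notin\mathcal E)<p_0/2$ for every $S$. Hence there is $u\in\mathcal U$ for which at least $2^{n-1}$ of the $\theta_S$ belong to $\mathcal E$. Fix this $u$.

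Suppose that $i$ belongs to exactly one of $S,S'$. The $i$-th segment contains a point where $u_1=c_*-\tau/2$. On a disc of radius $cn^{-C}$ around that point, we have $\phi_i=1$ and $u_1<c_*<u_1+\tau$. The two diffusions take different levels on this disc. Thus $d(\theta_S,\theta_{S'})\gtrsim n^{-C}$ whenever $S\ne S'$.

All the $\theta_S$ agree outside $D$. By Lemma 3.2, their data lie in at most $\exp(C\log^7(e/t))$ sets of diameter at most $t$. Choose $n\lesssim\log^7(e/t)$ so that $2^{n-1}$ exceeds this number. The pigeonhole principle gives the required pair. ∎

**Theorem 6.2.** *For the prior of this section and designs satisfying (2.2), the following hold.*

*(i) For every $\sigma\in(0,1]$ and every design,*
$$\mathbb E\int d(\theta,\theta^\dagger)\,\mu^y(d\theta)\gtrsim\omega_\beta(\sigma).$$

*(ii) Fix $t\in(0,1]$. Let $L$ be sufficiently large, and then let $\sigma$ be sufficiently small, depending on the design. Every Borel set $Y$ with $\mathbb P(y\in Y)\ge1-\varepsilon_0/2$ contains $y,y'$ with*
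$$|y-y'|\le3t,\qquad W(\mu^y,\mu^{y'})\ge\tfrac12c_0\omega_\beta(t).$$

*(iii) In the same regime, there are $y,y'$ with $|y-y'|\le3t$ and $W(\mu^y,\mu^{y'})\ge c$, where $c>0$ does not depend on $t$.*

Thus the logarithms in Theorem 5.2(c) and (d) cannot be replaced by positive powers. Moreover, $K_W$ cannot be replaced by a constant independent of $\sigma$ and $L$, whatever modulus of continuity is used.

*Proof.* Write $\mathcal D(y,\theta)=\int d(\cdot,\theta)\,d\mu^y$. The triangle inequality gives
$$d(\theta,\theta')\le\mathcal D(y,\theta)+W(\mu^y,\mu^{y'})+\mathcal D(y',\theta'). \tag{6.1}$$

*(i)* Let $r=\mathbb E\mathcal D(y,\theta^\dagger)$. The set of truths with $\mathbb E[\mathcal D(y,\theta^\dagger)\mid\theta^\dagger]\le r/\varepsilon_0$ has prior mass at least $1-\varepsilon_0$. Take $\theta,\theta'$ in this set by Lemma 6.1, with $t=\sigma$. The minimum of the densities of $N(G(\theta),\sigma^2I)$ and $N(G(\theta'),\sigma^2I)$ has integral at least $1/2$. Integrate (6.1), with $y'=y$, against this minimum. The result is $\frac12c_0\omega_\beta(\sigma)\le2r/\varepsilon_0$.

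*(ii)* Fix $\varepsilon>0$. By Theorem 5.2(d), for large $L$ and then small $\sigma$, the event
$$\mathcal G_\varepsilon=\{|\eta|\le\varepsilon,\ \mathcal D(y,\theta^\dagger)\le\varepsilon\}$$
has probability at least $1-\varepsilon$. Take $\varepsilon\le\min(\varepsilon_0/2,\ t,\ c_0\omega_\beta(t)/4)$. Let $\mathcal E$ be the set of truths for which $\mathcal G_\varepsilon\cap\{y\in Y\}$ has positive conditional probability. Then $\mu^0(\mathcal E)\ge1-\varepsilon_0$.

Take $\theta,\theta'\in\mathcal E$ from Lemma 6.1, with corresponding data $y,y'$ in this event. Then $|y-y'|\le3t$, and (6.1) gives the lower bound.

*(iii)* Let $a$ be a constant level. Let $b_n$ alternate between two levels on stripes of width $1/n$, and let $b_n'$ exchange the two levels. Put $\theta_n=(a,b_n)$ and $\theta_n'=(a,b_n')$. Then $d(\theta_n,\theta_n')=c_1>0$ for all $n$, while $b_n-b_n'\to0$ weak-$*$ in $L^\infty$.

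The products $v_x^\theta v_{x'}^{\theta'}$ with $|x|,|x'|\le1$ are bounded in $W^{1,1}$, uniformly over coefficients and designs. They therefore form a precompact subset of $L^1$. By (3.3) and Lemma 3.1, $|G(\theta_n)-G(\theta_n')|\to0$ uniformly over designs.

Fix a large $n$. By Lemma 3.1, there are neighbourhoods of $\theta_n$ and $\theta_n'$, independent of the design, whose respective members satisfy $|G(\theta)-G(\theta')|\le t$ and $d(\theta,\theta')\ge c_1/2$. Both have positive prior mass by Lemma 4.3. Take $\varepsilon$ smaller than these two masses, than $t$, and than $c_1/8$. Then $\mathcal G_\varepsilon$ occurs for some truth in each neighbourhood. The corresponding data satisfy $|y-y'|\le3t$, and (6.1) gives $W(\mu^y,\mu^{y'})\ge c_1/4$. ∎

## 7. Conclusion

We have strengthened the well-posedness theorem of [1] for planar designs satisfying (2.2). For non-degenerate Lipschitz level-set fields, the Hellinger constant on typical data is polylogarithmic in $1/\sigma$ and independent of the number of measurements. Under a fractional moment condition on the prior, typical data satisfy a logarithmic Wasserstein estimate uniformly in the noise, and both coefficients are recovered on average over the prior. For Matérn level-set priors, the logarithmic modulus and the restriction to typical data are both necessary in the Wasserstein estimate.

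Some questions remain. The exponents $\alpha$ and $\beta$ do not match. We have not shown that the logarithmic factor in Theorem 5.2(b), or the term $1/L$ in Theorem 5.2(c), is necessary. Finally, contraction at every regular truth is proved here only for the conditioned prior.
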